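# When Feedback Searches the Budgets: The Price of a Simultaneous Targeting Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

For one fixed ranking, nearby treatment budgets have strongly correlated errors, so covering all budgets costs little more than covering one. We ask whether this saving survives when the curves of sequentially learned rankings are averaged. It can disappear. In one binary-outcome trial, a stump learner that never reads an outcome drives the coverage of bootstrap calibration across budgets to zero, even when every version is studentized separately. We then determine the worst-case critical value of the pooled curve, up to a universal constant, for every continuity modulus, grid size, number of versions, and error level. The answer is a sum of square roots of pieces of a Dini integral, cut at scales that form a tower of exponentials. It can be finite when the entropy integral diverges and infinite when the Dini integral converges. Under a growth condition we also obtain the exact leading constant. The same trial realizes the lower bound for every modulus.

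## 1 Introduction

An analyst plots the benefit of a treatment against the fraction of people treated. Her ranking model has been revised several times, and each version was evaluated on a new cohort. She averages the curves and wants a band from which she can pick any budget.

Anonymous (2027) shows that such evaluations are dependent, because one cohort can influence the error variance of the next. That paper exhibits a small coverage deficit at a single budget and removes it by studentizing each version. Its radial bound then divides the error allowance among the budgets, a step it notes may be conservative.

The obvious improvement is to use the correlation between budgets. Treated groups are nested, so a bootstrap that freezes the learned models typically charges a bounded amount however fine the grid becomes. How much of that saving is real?

Feedback has a second use that cannot be seen at one budget: it can *search* the budgets. A learner can make each new error curve vary where the earlier errors were largest. We show that this search defeats frozen calibration, and we determine how much it can gain.

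**Related work.** Inference for a fixed ranking is studied by Imai & Li (2023) and Yadlowsky et al. (2025). Binary search is the classical obstacle to learning thresholds online (Littlestone, 1988; Ben-David et al., 2009), and our first example imports that mechanism. Haghtalab et al. (2021) obtain nearly matching regret bounds when the adversary has a bounded density. Blanchard et al. (2026) characterize learnability under general tolerance functions. Their fragmentation number counts disjoint heavy regions, as does one step of our upper bound. The closest maximal inequalities are the sequential entropy and fat-shattering integrals of Block et al. (2021), which Section 3.3 shows can be loose here by an unbounded factor. Our sharp constant uses posterior bisection (Horstein, 1963; Shayevitz & Feder, 2011). Sums of square roots over growing blocks also appear in Tandori's (1962) criterion for orthogonal series. We know of no earlier form of Theorem 2.

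## 2 How feedback finds a favorable budget

Version $k=1,\dots,d$ is a score fitted from the history $\mathcal H_{k-1}$ and evaluated on $m$ new observations. Let $u$ be a person's population rank from the top, made uniform on $(0,1)$ by random tie-breaking. For an unbiased effect signal $\Gamma$, the *effect curve* and gain are
$$g_k(u)=E(\Gamma\mid u,\mathcal H_{k-1}),\qquad G_k(q)=\int_0^q g_k(u)\,du .$$
The estimate $\widehat G_k(q)$ sums $\Gamma/m$ over the top fraction $q$ of the cohort.

Call a learner *regular* if it meets conditions A1–A4 of Anonymous (2027). For i.i.d. data with a bounded unbiased signal, these require nondegenerate variances and equicontinuity of $g_k$ on $m^{-1/2}$-neighborhoods of the interior budgets. Let $\mathbb G_k$ be the centered empirical process of cohort $k$. For fixed $d$ and a fixed grid, Proposition 4 of that paper gives
$$
\sqrt m\,\{\widehat G_k(q)-G_k(q)\}
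=\underbrace{\mathbb G_k[\mathbf 1_{u\le q}\{\Gamma-g_k(u)\}]}_{\text{noise term}}
+\underbrace{\mathbb G_k[\mathbf 1_{u\le q}\{g_k(u)-g_k(q)\}]}_{\text{rank term}}+o_p(1). \tag{1}
$$
Write $e_k(q)$ for the conditionally Gaussian limit and $Z_k(q)$ for $e_k(q)$ divided by its conditional standard deviation. The pooled and radial statistics are
$$S(q)=d^{-1/2}\sum_k e_k(q),\qquad R(q)=\sum_k\{Z_k(q)^+\}^2 .$$
*Frozen calibration* computes a quantile of $\max_q S$ or $\max_q R$ as though the $e_k$ were independent Gaussian curves with their realized covariances. This is the large-cohort limit of bootstrapping with the models held fixed.

All our examples use one trial. Let $X$ be uniform on $[0,1]^2$, let $A$ be an independent fair coin, and let $Y\in\{\pm\frac12\}$ satisfy
$$E(Y\mid A,X)=(A-\tfrac12)(1-2X_1),\qquad \Gamma=2(2A-1)Y\in\{\pm1\}. \tag{2}$$

The *search learner* starts with the budgets $\frac14+j2^{-d-1}$, $1\le j\le 2^d$. At stage $k$ it takes $t_k$ halfway between the two middle surviving budgets and uses the score $\mathbf 1\{X_1\le t_k\}$. If more than $mt_k$ people receive score one, it keeps the upper half of the surviving budgets. Otherwise it keeps the lower half.

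**Proposition 1 (Failure across budgets).** *For the search learner, let $m\to\infty$ and then $d\to\infty$. With probability tending to one,*
$$\max_q S(q)\ge 0.17\sqrt d,\qquad \max_q R(q)\ge 0.63\,d .$$
*The frozen $1-\alpha$ quantiles are at most $z_{1-\alpha/2}$ and $d/2+C_\alpha\sqrt d$, respectively. Both frozen coverages therefore tend to zero.*

The rank term jumps at $t_k$, and the learner keeps the side on which it is larger. Appendix A gives the proof. On this grid the equal-allocation Bonferroni threshold for $R$ exceeds $d/2$ by $O(d)$, so its allowance has the necessary order.

A jump is an extreme case. We next ask how much continuity is needed to stop the search.

## 3 The critical value for a pooled curve

### 3.1 Limit the variation on short intervals

Use the grid $\mathcal Q_N=\{j2^{-N}:1\le j\le 2^N\}$ and set $e_k(0)=0$. Let $\Delta_k(q)=e_k(q)-e_k(q-2^{-N})$. The *load* of a half-open grid interval $I$ is
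$$\kappa_k(I)=\sum_{q,q'\in I\cap\mathcal Q_N}\big|\operatorname{Cov}\{\Delta_k(q),\Delta_k(q')\mid\mathcal H_{k-1}\}\big| .$$
Load is superadditive over disjoint intervals. When increments are nonnegatively correlated, as they are for a nonincreasing effect curve, it is just the variance of the increment across $I$.

A *modulus* is a nondecreasing function $\omega$ on $(0,1]$ with $\omega(1)=1$ and $\omega(r)/r$ nonincreasing. An adapted sequence $(e_k)$ is *$\omega$-admissible* if each $e_k$ is centered Gaussian given $\mathcal H_{k-1}$ and $\kappa_k(I)\le\omega(|I|)$ for all $I$. The covariances may otherwise depend arbitrarily on the past. Define
$$c_\alpha(\omega,N,d)=\inf\Big\{c:\ P\big(\max_{\mathcal Q_N}S>c\big)\le\alpha\ \text{ for every $\omega$-admissible sequence}\Big\}.$$
The corresponding band for the average gain has radius $c_\alpha/\sqrt{dm}$.

Without feedback, $1+\sqrt{2\log(1/\alpha)}$ is a valid critical value for every $\omega$, $N$, and $d$ (Appendix B.1). Any growth in $c_\alpha$ is therefore due to feedback.

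### 3.2 Sum over a tower of scales

Put
$$w_j=\omega(2^{-j}),\qquad W(n,n')=\sum_{n\le j<n'}w_j .$$
Let $T_0=0$ and $T_{b+1}=2^{T_b}$, giving $0,1,2,4,16,65536,\dots$. Define
$$
\Psi_n=\sum_{b\ge0}\sqrt{W(T_b\wedge n,\;T_{b+1}\wedge n)},\qquad
n_*=\max\{0\le n\le N:\Psi_n^2\le d\,w_n\}. \tag{3}
$$
The level $n_*$ is the depth to which $d$ versions can profitably search.

**Theorem 2 (Price of all budgets).** *There is a universal $C$ such that, for every modulus, all $N,d\ge1$, and $0<\alpha\le\frac14$,*
$$
C^{-1}\big\{\Psi_{n_*}+\sqrt{\log(1/\alpha)}\big\}\le c_\alpha(\omega,N,d)\le C\big\{\Psi_{n_*}+\sqrt{\log(1/\alpha)}\big\}.
$$
*The upper bound also holds for $S=\sum_k a_ke_k$ with any fixed $a_k\ge0$ satisfying $\sum_k a_k^2=1$. In particular, one critical value serves all grids and all numbers of versions if and only if $\Psi_\infty<\infty$.*

Two effects produce the blocks. Only a few intervals can accumulate substantial load. Within a block, the learner must therefore locate an interval before searching inside it. The scales compete for cohorts, and their contributions add in squares.

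Across widely separated blocks, a fine search can need so little variance that the learner runs it inside every coarse interval at once. These contributions add directly. Appendices B and C prove the two bounds.

Now let $D_N=W(0,N)\log 2$. This is within $\log2$ of the Dini integral $\int_{2^{-N}}^1\omega(r)\,dr/r$.

**Theorem 3 (Sharp constant).** *Fix $\omega$ and $0<\alpha\le\frac14$. Suppose $\Psi_{\lceil\log_2N\rceil}=o(\sqrt{D_N})$, which holds whenever $D_N/\log N\to\infty$. Then, as $N\to\infty$,*
$$\sup_d c_\alpha(\omega,N,d)=(1+o(1))\sqrt{D_N/2}.$$

### 3.3 Comparison with the entropy and Dini integrals

Chaining in the metric $\sqrt{\omega(|q-q'|)}$ gives a bound of order $1+\sum_{1\le j\le N}\sqrt{w_j/j}$. Up to constants, this is the sum in (3) with doubling blocks in place of tower blocks. The sequential fat-shattering integral is no smaller in order, since the ramps of Appendix C shatter a tree of depth $\lfloor j/2\rfloor$ at scale $\sqrt{w_j}$.

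*Table 1: Orders of the critical value for $2^N$ budgets, fixed $\alpha$, and unrestricted $d$.*

| Order of $w_j$ | Bonferroni | Entropy integral | Exact (Theorem 2) |
|---|---|---|---|
| $1$ | $\sqrt N$ | $\sqrt N$ | $\sqrt N$ |
| $1/j$ | $\sqrt N$ | $\log N$ | $\sqrt{\log N}$ |
| $1/(j\log j)$ | $\sqrt N$ | $\sqrt{\log N}$ | $\sqrt{\log\log N}$ |
| $1/(j\log^2 j)$ | $\sqrt N$ | $\log\log N$ | $1$ |

The table and Theorem 3 might suggest that Dini's condition $D_\infty<\infty$ is the exact criterion. It is necessary but not sufficient. For
$$\omega(r)\ \propto\ \sum_{b\ge1}\frac{\min(1,2^{T_b}r)}{b^2\,T_b},$$
the sum $\sum_jw_j$ is proportional to $\sum_b(T_b+2)/(b^2T_b)<\infty$. Yet $W(T_{b-1},T_b)$ is at least a constant times $b^{-2}$, so $\Psi_\infty=\infty$.

## 4 Consequences for randomized trials

The Gaussian worst case is attained, up to constants, by changing only the ranking in trial (2). Consider regular, possibly randomized learners whose effect curves satisfy
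$$0\le g_k(q)-g_k(q')\le\tfrac12\sqrt{\omega(q'-q)}\qquad(q<q'). \tag{4}$$
Let $c^{\rm tr}_\alpha(\omega,N,d)$ be the infimum of the $c$ for which every such learner has
$$\limsup_{m\to\infty}P\Big[\max_{q\in\mathcal Q_N}\sqrt{m/d}\,\sum_k\{\widehat G_k(q)-G_k(q)\}>c\Big]\le\alpha .$$

**Theorem 4 (One trial realizes every modulus).** *The two-sided estimate in Theorem 2 holds for $c^{\rm tr}_\alpha$. Under the condition of Theorem 3,*
$$\sup_d c^{\rm tr}_\alpha(\omega,N,d)=(1+o(1))\,\tfrac14\sqrt{D_N/2}.$$
*Both lower bounds are attained by learners that use no outcomes.*

Thus bounded outcomes and monotone, equicontinuous effect curves do not guarantee a bounded critical value.

The growth comes entirely from the rank term. If population thresholds are known before evaluation, the estimator $m^{-1}\sum_i\Gamma_i\mathbf 1\{u_i\le q\}$ avoids re-ranking. Suppose $E(|\Gamma|^p\mid\mathcal H_{k-1})\le K^p$ for some $p>2$. By Hölder's inequality its load is at most
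$$E(\Gamma^2\mathbf 1_{u\in I})+\{E(|\Gamma|\mathbf 1_{u\in I})\}^2\le 2K^2|I|^{1-2/p}.$$
Theorem 2 and Lemma 8 then give an asymptotic radius $C_pK\sqrt{\log(1/\alpha)/(dm)}$ for every learner and grid. Ordinary chaining also covers this smooth case.

## 5 Conclusion

Feedback can turn nested budgets into a large multiple-comparison problem. The sum (3) measures that cost at every degree of continuity and says exactly when it stays bounded.

These are worst-case results, and they do not assert that routine retraining conducts such a search. The trial limits send cohort size to infinity first. Theorems 2–4 concern prespecified version weights, and their universal constants are not tuned for numerical use.

---

Throughout the appendices, $c$ and $C$ denote positive universal constants that may change between lines.

## A Proof of Proposition 1

The stump's effect curve equals $1-t_k$ below $t_k$ and $-t_k$ above it. No cut lies on the grid, so the learner is regular. There are finitely many stumps, selected by the signs of asymptotically normal counts. Hence (1) converges jointly to
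$$e_k(q)=B_k(v_k(q))+\sqrt{t_k(1-t_k)}\,\xi_k\mathbf 1\{q>t_k\},\qquad v_k(q)=\int_0^q(1-g_k^2),$$
where the Brownian motions $B_k$ and standard normals $\xi_k$ are all independent. The surviving budget $\hat q$ exceeds $t_k$ exactly when $\xi_k>0$.

**Actual errors.** Condition on all signs of the $\xi_k$. This fixes $\hat q$ and the cuts, and leaves the $e_k(\hat q)$ independent. Since $t_k(1-t_k)\ge3/16$,
$$S(\hat q)\ge\sqrt{3/(16d)}\sum_k\xi_k^+-O_p(1).$$
The first claim follows from $\sqrt{3/(32\pi)}>0.17$.

If $\xi_k\le0$, the conditional mean of $\{Z_k(\hat q)^+\}^2$ is $1/2$. Otherwise $Z_k(\hat q)=\rho\xi_k+\sqrt{1-\rho^2}\,\xi_k'$, where $\xi_k'$ is an independent standard normal. Here $\rho^2\ge1/5$, because $v_k(\hat q)\le3/4$. Integration in polar coordinates gives the conditional mean
$$\frac12+\frac{\arcsin\rho+\rho\sqrt{1-\rho^2}}{\pi}>0.77 .$$
Conditional variances are bounded, and asymptotically half the signs are positive. Thus $P\{R(\hat q)\ge0.63d\}\to1$.

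**Frozen errors.** Under the frozen law, $S$ has independent Gaussian increments and variance at most one. The reflection principle gives the bound $z_{1-\alpha/2}$.

Each $e_k$ has independent increments, with variance $V_k(q)\in[7/64,1]$ on the grid. Hölder's inequality and equivalence of Gaussian moments give, for $q<q'$,
$$\big\|\{Z_k(q')^+\}^2-\{Z_k(q)^+\}^2\big\|_4\le C\|Z_k(q')-Z_k(q)\|_2\le C\{V_k(q')-V_k(q)\}^{1/2}.$$
These differences are centered and independent across $k$, so
$$E\{R(q')-R(q)\}^4\le C\Big[\sum_k\{V_k(q')-V_k(q)\}\Big]^2 .$$
Billingsley (1999, Theorem 10.2) shows that bounds $E(X_j-X_i)^4\le(\sum_{i<l\le j}b_l)^2$ with $b_l\ge0$ imply $P(\max_j|X_j-X_0|\ge y)\le C(\sum_l b_l)^2/y^4$. The oscillation of $R$ therefore exceeds $y$ with probability at most $Cd^2/y^4$. At the first budget, $R$ has mean $d/2$ and variance $5d/4$. This gives the frozen quantile bound. ∎

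## B Proofs of the upper bounds

### B.1 Preliminary bounds

Suppose $X_k$ are conditionally centered and sub-Gaussian, with predictable variance proxies $v_k$. For fixed $\theta,z>0$, Ville's inequality gives, with probability at least $1-e^{-z}$,
$$\sum_{k\le t}X_k\le\frac\theta2\sum_{k\le t}v_k+\frac z\theta\quad\text{for all }t. \tag{5}$$
If $\sum_k v_k\le v$ surely, optimizing $\theta$ gives the bound $\sqrt{2vz}$.

We use two standard facts about centered Gaussian vectors. The centered maximum is sub-Gaussian, with proxy the largest coordinate variance. The expected maximum increases when all increment variances increase (Sudakov–Fernique). By superadditivity, $e_k$ on $I=(q_0,q_1]$ can be compared with Brownian motion at times $\kappa_k((q_0,q])$. Hence
$$E\Big[\max_{q\in I}\{e_k(q)-e_k(q_0)\}\,\Big|\,\mathcal H_{k-1}\Big]\le\sqrt{\kappa_k(I)}. \tag{6}$$
With deterministic covariances, $S$ is itself Gaussian with total load at most one. These facts then give the benchmark in Section 3.1.

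A dyadic interval $I=(q_0,q_1]$ has *level* $j$ if its length is $2^{-j}$. Put $\bar e_k(I)=\{e_k(q_0)+e_k(q_1)\}/2$ when $j<N$, and $\bar e_k(I)=e_k(q_1)$ when $j=N$. For dyadic $I'\subset I$, the difference $\bar e_k(I')-\bar e_k(I)$ combines increments in $I$ with coefficients in $[-\frac12,\frac12]$. Therefore
$$\operatorname{Var}\{\bar e_k(I')-\bar e_k(I)\mid\mathcal H_{k-1}\}\le\kappa_k(I)/4. \tag{7}$$
Let $I_j(q)$ be the level-$j$ interval containing $q$, and set $S_j(q)=\sum_ka_k\bar e_k(I_j(q))$. Then $S_N=S$ and $S_0=S(1)/2$.

### B.2 One block of scales

**Lemma 5.** *Let $0\le n<n'\le N$, $0<\delta\le1$, and $x\ge1$. With probability at least $1-3e^{-x}$,*
$$
\max_q\{S_{n'}(q)-S_n(q)\}\le(1+\delta)\sqrt{\tfrac{\log2}{2}W(n,n')}+\frac3\delta\sqrt{w_n(x+4\log n')}+\sqrt{x/n'} .
$$

*Proof.* Set $n_0=n$. Let $n_{i+1}$ be the first $j>n_i$ with $w_j\le w_{n_i}/(1+\delta)^2$, capped at $n'$. The sequence ends at $n_L=n'$, with $L\le n'$. Writing $\ell_i=n_{i+1}-n_i$,
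$$\sum_{i<L}\ell_iw_{n_i}\le(1+\delta)^2W(n,n'),\qquad \sum_{i<L}\sqrt{w_{n_i}}\le2\sqrt{w_n}/\delta. \tag{8}$$

An interval becomes *heavy* at time
$$\sigma(I)=\min\Big\{k:\sum_{l\le k}a_l^2\kappa_l(I)>(n')^{-3}\Big\},$$
with $\sigma(I)=d+1$ if this never happens. By superadditivity, at most $(n')^3$ intervals of any one level become heavy. List them in order of becoming heavy, breaking ties from left to right. Whether a given list position is filled by time $k$, and by which interval, is $\mathcal H_{k-1}$-measurable.

For a budget $q$, the times $\sigma_i=\sigma(I_{n_i}(q))$ are nondecreasing in $i$. Write
$$S_{n'}(q)-S_n(q)=\sum_{i<L}\sum_k a_k\{\bar e_k(I_{n_{i+1}}(q))-\bar e_k(I_{n_i}(q))\}.$$
We split the terms into three groups. Put $y=x+4\log n'$.

*Terms with $k<\sigma_i$.* For each $k$ these telescope, starting from the smallest such $i$, which is predictable. By (7), the times having a given smallest index contribute total variance at most $(n')^{-3}/4$. The whole group is thus a martingale with variance at most $1/(4n'^2)$. There are $2^{n'}$ choices of $I_{n'}(q)$. Except with probability $e^{-x}$, all these sums are at most
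$$\sqrt{(n'\log2+x)/(2n'^2)}\le\sqrt{x/n'}.$$

*Terms with $k\ge\sigma_{i+1}$.* For fixed $i$, the sum is determined by the list position of $I_{n_{i+1}}(q)$. Each position defines a martingale, started when the position is filled, with variance at most $w_{n_i}/4$. There are at most $(n')^4$ pairs of level and position. Except with probability $e^{-x}$, this group is at most
$$\sum_i\sqrt{w_{n_i}y/2}\le\sqrt{2w_ny}/\delta$$
for every $q$.

*Terms with $\sigma_i\le k<\sigma_{i+1}$.* Fix $i$, a list position at level $n_i$, and one of the $2^{\ell_i}$ relative locations of a subinterval at level $n_{i+1}$. These again define a martingale started when the position is filled. Apply (5) with parameter $\theta/w_{n_i}$ and $z_i=\ell_i\log2+y$. The total failure probability is at most $e^{-x}$. Otherwise, taking $t=\sigma_{i+1}-1$, the group is bounded for every $q$ by
$$\sum_i\Big\{\frac\theta8\sum_{\sigma_i\le k<\sigma_{i+1}}a_k^2+\frac{w_{n_i}z_i}{\theta}\Big\}\le\frac\theta8+\frac1\theta\sum_iw_{n_i}z_i .$$
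The inequality holds because the time ranges are disjoint. The best $\theta$ is deterministic, and by (8) it gives
$$\Big(\tfrac12\sum_iw_{n_i}z_i\Big)^{1/2}\le(1+\delta)\sqrt{\tfrac{\log2}2W(n,n')}+\sqrt{2w_ny}/\delta .$$
Adding the three groups proves the lemma. ∎

### B.3 Upper bounds in Theorems 2 and 3

Fix $1\le n\le N$ and $x\ge1$. Write $W_b=W(T_b\wedge n,T_{b+1}\wedge n)$. Monotonicity of $w$ and $T_{b-1}\le T_b/2$ give
$$T_bw_{T_b}\le2W_{b-1}\quad(b\ge1,\ T_b\le n),\qquad nw_n\le W(0,n)\le\Psi_n^2. \tag{9}$$

Let $b_0$ be the first index with $T_{b_0}\ge x$, so that $\log T_{b_0}\le x$. Lemma 5 with $\delta=1$ bounds the contribution of levels $0$ to $T_{b_0}\wedge n$ by $C(\Psi_n+\sqrt x)$.

For each $b\ge b_0$ with $T_b<n$, apply the lemma to block $b$ with $x+b\le2T_b$ in place of $x$. Since $\log T_{b+1}\le T_b$, (9) bounds that block's contribution by
$$C\sqrt{W_b}+C\sqrt{W_{b-1}}+\sqrt{2T_b/(T_{b+1}\wedge n)} .$$
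The last terms have bounded sum. Including $S_0$, we obtain
$$P\big\{\max_qS_n(q)>C(\Psi_n+\sqrt x)\big\}\le6e^{-x}. \tag{10}$$

If $n_*=N$, this proves the upper bound in Theorem 2. Otherwise take $n=n_*+1$. For a level-$n$ interval $I$, the variable $\max_{q\in I}\{e_k(q)-\bar e_k(I)\}$ has conditional mean at most $\sqrt{w_n}$ by (6), and variance proxy $w_n/4$ by (7). Use (5), the inequality $\sum_k a_k\le\sqrt d$, and a union bound over $I$. Except with probability $e^{-x}$,
$$\max_q\{S(q)-S_n(q)\}\le\sqrt{dw_n}+\sqrt{w_n(n+x)/2}\le2\Psi_n+\sqrt x .$$
Finally, $\Psi_n\le\Psi_{n_*}+1$. Take $x=\log(7/\alpha)$.

For Theorem 3, take $n=\lceil\log_2N\rceil$ and $x=\log(9/\alpha)$. Combine (10) with Lemma 5 for the pair $(n,N)$. Since $w_n\log N\le\Psi_n^2$,
$$c_\alpha\le(1+\delta)\sqrt{D_N/2}+C\delta^{-1}(\Psi_n+\sqrt x).$$
Let $N\to\infty$ and then $\delta\to0$. The sufficient condition in the theorem follows from $\Psi_n\le C\sqrt n$. ∎

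## C Proofs of the lower bounds

A *ramp strategy* has $e_k(q)=\xi_kf_k(q)$, where the $\xi_k$ are independent standard normals. Each $f_k$ is chosen, using $\xi_1,\dots,\xi_{k-1}$, from a finite family of continuous nondecreasing functions with
$$f_k(0)=0,\qquad f_k(q')-f_k(q)\le\sqrt{\omega(q'-q)}\quad(q<q').$$
The load of $(q,q']$ is the squared increment of $f_k$, so the strategy is admissible.

A single linear ramp of width $s$ and height $\sqrt{\omega(s)}$ is allowed. Because $\omega(r)/r$ is nonincreasing, its increment over any interval of length $r$ is at most
$$\sqrt{\omega(r)}\,\min\{1,\sqrt{r/s}\}. \tag{11}$$

### C.1 A game with finitely many cells

In $\nu$ rounds, choose predictable cuts $x_k\in\{1,\dots,M\}$ and receive
$$U=\nu^{-1/2}\max_{j\le M}\sum_{k\le\nu}\xi_k\mathbf 1\{j\ge x_k\}.$$
Always $EU^2\le M$. For $M=2$, the constant cut $x_k=2$ gives $EU=(2\pi)^{-1/2}$.

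**Lemma 6 (Posterior bisection).** *There are strategies with $\liminf_{\nu\to\infty}EU\ge(1-o(1))\sqrt{(\log M)/2}$ as $M\to\infty$.*

*Proof.* We discretize Horstein's scheme. Fix $0<\delta<\frac12$, define $\theta>0$ by $\nu\theta^2/2=(1-2\delta)\log M$, and put $\psi(y)=\tanh(\theta y)$. Start from the uniform density $\pi_0$ on $[0,1]$. Let $\mathrm{med}_k$ be the median of $\pi_{k-1}$, and set
$$x_k=\lceil M\,\mathrm{med}_k\rceil,\qquad \epsilon_k(t)=\operatorname{sign}(t-\mathrm{med}_k),\qquad \pi_k(t)=\pi_{k-1}(t)\{1+\psi(\epsilon_k(t)\xi_k)\}.$$
Each $\pi_k$ is a density because $\psi$ is odd.

After the game, draw $t^*$ from $\pi_\nu$ and put $j^*=\lceil Mt^*\rceil$. The joint density of $(t^*,\xi)$ is $\prod_k\varphi(\xi_k)\{1+\psi(\epsilon_k(t^*)\xi_k)\}$. Consequently $y_k=\epsilon_k(t^*)\xi_k$ has density $\varphi(1+\psi)$ and is independent of $(t^*,\xi_1,\dots,\xi_{k-1})$. Also, $t^*$ has conditional density $\pi_{k-1}$ given $\xi_1,\dots,\xi_{k-1}$.

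As $\theta\to0$, dominated convergence gives
$$\mu:=Ey_k\sim\theta,\qquad E\log\{1+\psi(y_k)\}\sim\theta^2/2,\qquad E\log^2\{1+\psi(y_k)\}\sim\theta^2 .$$
Since $\log\pi_{k-1}(t^*)$ is an i.i.d. sum, Chebyshev's inequality gives, uniformly in $k\le\nu$,
$$P(j^*=x_k)\le M^{-\delta}+P\{\pi_{k-1}(t^*)>M^{1-\delta}\}\le M^{-\delta}+\frac{2+o(1)}{\delta^2\log M}.$$
Moreover,
$$\mathbf 1\{j^*\ge x_k\}=\tfrac12\{1+\epsilon_k(t^*)\}+\mathbf 1\{j^*=x_k,\ \epsilon_k(t^*)=-1\}.$$
Thus $E(\xi_k\mathbf 1\{j^*\ge x_k\})\ge\mu\{\frac12-P(j^*=x_k)\}$. Sum over $k$ and use $\sqrt\nu\,\mu\to\sqrt{2(1-2\delta)\log M}$. Then let $M\to\infty$ and $\delta\to0$. ∎

### C.2 Searching consecutive scales

Fix $M=2^\ell$, levels $n<n'$, and a dyadic window of level $n$. The search has $\lfloor(n'-n)/(\ell+1)\rfloor$ phases. For phases $i=1,2,\dots$, put
$$\gamma_i^2=w_{n+i(\ell+1)},\qquad Q=\sum_i\gamma_i^2,\qquad \nu_i=\lfloor d\gamma_i^2/Q\rfloor .$$
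Monotonicity of $w$ gives
$$W(n,n')/(\ell+1)-w_n\le Q\le W(n,n'). \tag{12}$$

Phase $i$ divides the current window into $M$ cells and plays the game for $\nu_i$ rounds. Cut $x_k$ is implemented by a ramp of height $\gamma_i$ across the left half of cell $x_k$. The right half of the winning cell becomes the next window. Unused rounds have $f_k=0$.

The final window has level at most $n'$. On it, $S$ equals the *gain* $\sum_i\gamma_i\sqrt{\nu_i/d}\,U_i$, where the payoffs $U_i$ are independent. The gain has variance at most $Mw_n$.

**Lower bound in Theorem 3.** Take $n=0$ and $n'=N$, use Lemma 6, and let $d$ be large. By (12) and Chebyshev's inequality, with probability at least $0.9$ the gain is at least
$$(1-\varepsilon_\ell)\sqrt{D_N/2}-C_\ell, \tag{13}$$
where $\varepsilon_\ell$ and $C_\ell$ depend only on $\ell$, and $\varepsilon_\ell\to0$. The hypothesis implies $D_N\to\infty$. Let $N\to\infty$ and then $\ell\to\infty$. ∎

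**Binary search.** Take $\ell=1$ and $n'\le n_*$. Then $Q\le\Psi_{n_*}^2\le dw_{n_*}\le d\gamma_i^2$, so $\nu_i\ge d\gamma_i^2/(2Q)$. The mean gain is therefore at least $\sqrt{Q/(4\pi)}$. By (12) and the variance bound,
$$\text{gain}\ge c\sqrt{W(n,n')}-\zeta,\qquad \|\zeta\|_2\le3\sqrt{w_n}. \tag{14}$$
This also holds when there are no phases and the gain is zero.

### C.3 Searching separated blocks at once

**Lemma 7.** *For all $\omega,N,d$, some ramp strategy has $P(\max_qS\ge c\Psi_{n_*}-C)\ge0.9$.*

*Proof.* Assume $n_*\ge1$. Put $W_b=W(T_b,T_{b+1}\wedge n_*)$ for the blocks with $T_b<n_*$. Call such a block *thin* if $b\ge2$ and
$$T_{b-1}\sqrt{w_{T_b}}\le2^{-b}.$$
Let $b_1$ be the last block that is not thin. If $b_1\ge2$, then (9) gives
$$\sqrt{W_{b_1-1}}\ge\frac{2^{-b_1}\sqrt{T_{b_1}/2}}{T_{b_1-1}},\qquad\text{while}\qquad\sum_{b\le b_1-2}\sqrt{W_b}\le b_1\sqrt{T_{b_1-1}}.$$
Since $T_{b_1}=2^{T_{b_1-1}}$, the second quantity is at most $C$ times the first. In all cases, then, $\sum_{b\le b_1}\sqrt{W_b}\le C\sqrt{W(0,n_*)}$.

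Let $\mathcal B$ be the residue class modulo three that contributes most among the later blocks. All its blocks are thin, and
$$\Psi_{n_*}\le C\sqrt{W(0,n_*)}+3\sum_{b\in\mathcal B}\sqrt{W_b}.$$
By (14), one binary search attains the first term up to constants. It remains to attain the second, after which we use the better strategy.

*Construction.* For $b\in\mathcal B$, run the binary search for block $b$ in the window $(0,2^{-T_b}]$. All these searches use the same $\xi_k$. Write $f_{k,b}$ for the ramps, extended by constants to the real line. Repeat them with period $\rho_b=1/T_{b-1}=2^{-T_{b-2}}$:
$$F_{k,b}(q)=\sum_{0\le i<T_{b-1}}f_{k,b}(q-i\rho_b),\qquad f_k=\frac1{11}\sum_{b\in\mathcal B}F_{k,b}.$$

*Admissibility.* Consider an interval of length $r$. If $r\ge\rho_b$, it meets at most $3r/\rho_b$ periods. Thinness bounds the increment of $F_{k,b}$ by $3\cdot2^{-b}r$. These blocks contribute at most $1.5r\le1.5\sqrt{\omega(r)}$ in total.

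If $r<\rho_b$, the interval meets at most two ramps of block $b$. For every such $b$ except the largest, the ramp width is at least $2^{-T_{b+1}}=\rho_{b+3}>r$. Widths in different blocks are distinct powers of two. By (11), these blocks contribute at most
$$2\{1+(1-2^{-1/2})^{-1}\}\sqrt{\omega(r)}<9\sqrt{\omega(r)}.$$
Hence $(f_k)$ is a ramp strategy.

*Value.* The final window of block $b$ is dyadic and has length at least $\rho_{b+3}$. It therefore contains a whole period of every later block in $\mathcal B$. Choose nested copies of the final windows, and let $\hat q\in\mathcal Q_N$ be the right endpoint of the smallest.

At $\hat q$, the sum $d^{-1/2}\sum_k\xi_kF_{k,b}$ equals the gain of block $b$ plus the contribution of the preceding periods. The ramp heights $\gamma_{k,b}$ are deterministic. That contribution is at most $T_{b-1}|d^{-1/2}\sum_k\gamma_{k,b}\xi_k|$ in absolute value, which has $L^2$ norm at most $2^{-b}$. By (14) and Minkowski's inequality,
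$$11\,S(\hat q)\ge c\sum_{b\in\mathcal B}\sqrt{W_b}-\zeta,\qquad\|\zeta\|_2\le\sum_{b\ge2}4\cdot2^{-b}=2 .$$
Chebyshev's inequality completes the proof. ∎

**Lower bound in Theorem 2.** Lemma 7 gives $c_\alpha\ge c\Psi_{n_*}-C$. The strategy $f_k(q)=q$ gives $c_\alpha\ge z_{1-\alpha}\ge c\sqrt{\log(1/\alpha)}$. A suitable convex combination of these bounds absorbs the additive constant. ∎

## D Realization in one trial

### D.1 Passing to the Gaussian limit

**Lemma 8.** *Fix $N$ and $d$. Let $e_{k,m}(q)=\mathbb G_k[\phi_{k,q}]$, where the functions $\phi_{k,q}$ are predictable and have uniformly bounded conditional $p$th moments for some $p>2$. Suppose their loads are bounded by $\omega$. Then, for $t>c_\alpha(\omega,N,d)$ and either choice of sign,*
$$\limsup_mP\Big\{\max_q\ \pm d^{-1/2}\sum_ke_{k,m}(q)>t\Big\}\le\alpha.$$

*Proof.* The conditional covariance matrices $\Sigma_{k,m}$ are bounded. Every subsequence thus has a further subsequence along which $(\Sigma_{k,m},e_{k,m})_{k\le d}$ converges in law. Lyapunov's theorem gives, for each vector $s$,
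$$E(e^{is^\top e_{k,m}}\mid\mathcal H_{k-1})-e^{-s^\top\Sigma_{k,m}s/2}\to0\quad\text{in }L^1.$$
Multiply by a bounded continuous function of $\Sigma_{k,m}$ and the earlier pairs, and pass to the limit. The limiting $e_k$ is $N(0,\Sigma_k)$ given those variables. The load constraints are closed, so the limit and its negative are admissible. The portmanteau theorem gives the claim. ∎

### D.2 Proof of Theorem 4

**Upper bounds.** The noise term in (1) has uncorrelated increments and load at most $|I|$. For the modulus $\omega_0(r)=r$, we have $\Psi_\infty\le C$.

Under (4), the increment of the rank term over $(q,q']$ is $\mathbb G_k$ applied to
$$\{g_k(u)-g_k(q')\}^+-\{g_k(u)-g_k(q)\}^+ .$$
This function is nonincreasing in $u$, so different increments have nonnegative covariance. Its range has length at most $g_k(q)-g_k(q')$. The load, which equals its variance, is therefore at most $\omega(q'-q)/16$. Lemma 8 gives
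$$c_\alpha^{\rm tr}\le\tfrac14c_{\alpha/2}(\omega,N,d)+C\sqrt{\log(1/\alpha)}.$$
Both upper bounds now follow from Theorems 2 and 3.

**The learner.** Fix an integer $1\le h<N$. Put $\eta=2^{-h}$ and $\tilde\omega(r)=\omega(\eta r)/w_h$, which is a modulus. Take a ramp strategy $(f_k)$ for $(\tilde\omega,N-h,d)$, extended by constants outside $[0,1]$. Define
$$g_k(u)=\text{const}-\tfrac12\sqrt{w_h}\,f_k\{(u-\tfrac12)/\eta\},$$
with the constant chosen so that $\int_0^1 g_k=0$. Then $|g_k|\le\frac12$ and (4) holds.

To realize this curve, let $\epsilon=\operatorname{sign}(\frac12-X_1)$. Let $u$ be the $X_2$-quantile of the density $1+2\epsilon g_k$ on $[0,1]$, and use the score $-u$. Then $u$ is uniform and
$$E(\Gamma\mid u)=E(\epsilon/2\mid u)=g_k(u).$$
Only finitely many continuous curves occur, so the learner is regular.

Put $\beta_k(t)=\mathbb G_k[\mathbf 1_{u\le t}]$. The number of cohort members with $u\le\frac12$ is Binomial$(m,\frac12)$, independently of the past. Its randomized normal quantile transform $\xi_k$ is exactly standard normal, and $\xi_k-2\beta_k(\frac12)\to_p0$. Drive the ramp strategy with these $\xi_k$. No outcome is used.

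**Its error.** At $q=\frac12+\eta v$ with $v\in\mathcal Q_{N-h}$, the rank term is
$$\tfrac14\sqrt{w_h}\,\{\xi_kf_k(v)+2\sqrt\eta\,\zeta_k(v)\}+o_p(1),$$
where
$$\zeta_k(v)=\eta^{-1/2}\int_0^v\{\beta_k(\tfrac12+\eta t)-\beta_k(\tfrac12)\}\,df_k(t).$$
Each increment of $\zeta_k$ has conditional standard deviation at most the corresponding increment of $f_k$. Its load is thus bounded by $\tilde\omega$.

Write $\tilde c=c_{0.1}(\tilde\omega,N-h,d)$. Suppose the ramp strategy's maximum reaches $H$ with probability at least $0.9$. Apply Lemma 8 at level $0.1$ to $\zeta_k$ and to the noise term. All three events hold together with limiting probability at least $0.7>\alpha$, so
$$c_\alpha^{\rm tr}\ge\tfrac14\sqrt{w_h}\,(H-2\sqrt\eta\,\tilde c)-C. \tag{15}$$

**Order.** Lemma 7 and Theorem 2 allow $H=c\tilde c-C$. Fix $h$ to be a large universal constant. Since $w_h\ge\eta$, (15) gives $c^{\rm tr}_\alpha\ge c\tilde c-C$. Since $\tilde\omega\ge\eta\omega$, Theorem 2 gives
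$$\tilde c\ge\sqrt\eta\,c_{0.1}(\omega,N-h,d)\ge c\,\Psi_{n_*\wedge(N-h)}\ge c\,(\Psi_{n_*}-h).$$
If instead $N\le h$, then $\Psi_{n_*}\le h$. In both cases the budget $q=1$ gives $c_\alpha^{\rm tr}\ge z_{1-\alpha}$, because $\operatorname{Var}\Gamma=1$. Combining these bounds proves the order.

**Constant.** Fix $h$ and use (13) for $\tilde\omega$. Its Dini sum, multiplied by $w_h$, is at least $D_N-h$. For large $d$ we may therefore take
$$\sqrt{w_h}\,H\ge(1-o(1))\sqrt{D_N/2}.$$
Since $w_h\tilde\omega\le\omega$, Theorem 3 gives $\sqrt{w_h}\,\tilde c\le c_{0.1}(\omega,N-h,d)\le C\sqrt{D_N}$ for large $N$. Insert both bounds in (15), let $N\to\infty$, and then let $h\to\infty$. ∎
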